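# A Polynomial-Size Formulation for the Harjunkoski Hull of One Integer Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to linearise a bounded integer quadratic program is to write the variables in binary, and to add a variable for the product of each bit with each original variable. Galli and Letchford found that the resulting convex hull is very complicated, even for a single variable. We show that, for one variable with $k$ bits, it nevertheless has a linear extended formulation of size polynomial in $k$ (with a very large exponent). This holds even though the hull has exponentially many facets, and the usual reformulation-linearization hierarchy on the bits reaches it only at the last level. The result extends to one integer variable, a fixed number of continuous variables and arbitrary linear constraints, provided that products of two continuous variables are omitted. For two integer variables in a box, every linear extended formulation has size $2^{\Omega(\sqrt{k})}$.

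**Keywords:** mixed-integer quadratic programming, bit representation, polyhedral combinatorics, extended formulations

## 1 Introduction

Exact methods for bounded *mixed-integer quadratic programs* (MIQPs) often work with extra variables that stand for products. Galli & Letchford [13] compared the convex hulls arising from three choices: products of two original variables, products of a bit and an original variable, and products of two bits.

The choices already differ for a single variable $x\in\{0,\dots,2^k-1\}$. The first gives a polygon, and the third gives the Boolean quadric polytope, over which optimisation is $\mathcal{NP}$-hard. The second, which goes back to Harjunkoski *et al.* [16], gives

$$H_k=\operatorname{conv}\Big\{(b,y)\in\{0,1\}^k\times\mathbb R^k:\ y_s=b_s\,x(b)\ \ (s=0,\dots,k-1)\Big\},$$

where $x(b)=\sum_s2^sb_s$. It is reported in [13] that $H_5$ has more than 15,000 facets.

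We ask whether this complexity is inherent, or whether it disappears when further variables are allowed. As far as we know, the question has not been considered before. Our main result is that $H_k$ has an extended formulation that can be written down in time polynomial in $k$. Thus, one compact linear system implies every valid inequality that involves only the bits of one variable and their products with that variable. We then show that a fixed number of continuous variables can be added, as long as their products with each other are omitted, but that a second integer variable cannot.

Earlier work is surveyed in Section 2. Section 3 shows that two obvious approaches fail. Section 4 presents the formulation and proves that it is exact. Section 5 deals with several variables, and Section 6 concludes.

We use the following notation. An *extended formulation* of a polytope $Q$ is a linear system whose solution set has $Q$ as an affine image. Its *size* is the number of inequalities, and $\operatorname{xc}(Q)$ is the least possible size. Passing to a face or an affine image cannot increase $\operatorname{xc}$. We assume that $k\ge2$, call $0,\dots,k-1$ *positions*, and call $\{0,1\}^k$ the *cube*. The indicator function of a subset $Z$ of the cube is $1_Z$.

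Given a rational polytope $P\subseteq\{x\in\mathbb R^n:0\le x\le u\}$ and a set $I$ of integer variables, $C_H(P,I)$ denotes the hull defined in [13]. Its coordinates are the bits of the integer variables, the continuous variables, the product of each bit with each of the $n$ variables, and the products of two continuous variables (including squares). We write $C_H^-(P,I)$ for the projection that omits the last group. The two sets coincide in the pure integer case, and $H_k=C_H([0,2^k-1],\{1\})$.

## 2 Literature Review

We take the relevant work in roughly chronological order.

In 1967, Watters [22] applied bit representation to integer polynomial programs. In 1974, Glover & Woolsey [14] linearised products of bits. The hull of the vectors $\big(z,(z_iz_j)_{i<j}\big)$ with $z\in\{0,1\}^p$ is the *Boolean quadric polytope* $\mathrm{BQP}_p$ of Padberg [19].

Also in 1974, Balas [2] showed how to combine formulations of non-empty polytopes $Q_1,\dots,Q_t$. His construction takes polynomial time and gives

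$$\operatorname{xc}\big(\operatorname{conv}(Q_1\cup\dots\cup Q_t)\big)\le t+\sum_i\operatorname{xc}(Q_i).\tag{1}$$

In 1990, Sherali & Adams [20] introduced the hierarchy of the *Reformulation-Linearization Technique* (RLT). Over the cube, it linearises products of the *bound factors* $b_s$ and $1-b_s$. In the same year, Martin *et al.* [18] derived extended formulations from dynamic programs.

In 1997, Harjunkoski *et al.* [16] proposed using products of a bit and a variable for bilinear programs. Billionnet *et al.* [5] later used them for integer quadratic programs.

In 2001, Allemand *et al.* [1] showed that a positive semidefinite form of fixed rank can be maximised over the cube in polynomial time. With an arbitrary linear term, minimisation is $\mathcal{NP}$-hard already for rank one; see Çela *et al.* [8], who also give some solvable cases. In particular, if the weights $2^s$ in $H_k$ were replaced by arbitrary integers, optimisation would include the subset-sum problem.

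In 2004, Bienstock & Zuckerberg [4] proposed lifting operators whose variables are indexed by general subsets of the cube. Our formulation is of this kind.

In 2013, Gupte *et al.* [15] described the convex hull for the bits of a bounded integer variable, a continuous variable with independent bounds, and their products. This is the closest earlier hull result that we know. It does not cover $H_k$, in which the two factors are the same variable.

In 2015, Bogomolov *et al.* [6] showed that the polygon $\operatorname{conv}\{(x,x^2):x=0,\dots,2^k-1\}$ has an extended formulation of size $O(k)$. By contrast, Fiorini *et al.* [12] proved an exponential lower bound for $\mathrm{BQP}_p$, and Kaibel & Weltge [17] showed that

$$\operatorname{xc}(\mathrm{BQP}_p)\ge1.5^p.\tag{2}$$

Note that the polygon is a projection of $H_k$, which is in turn a projection of $\mathrm{BQP}_k$.

In 2019, Galli & Letchford [13] defined $C_H(P,I)$ and derived several families of valid inequalities for it. In 2020, Beach *et al.* [3] studied a small Gray-code formulation of the square function. It gives the convex hull after the bits are projected out, but it has fractional extreme points.

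In 2026, Choi *et al.* [10] gave compact conic hulls for low-rank convex quadratics with indicator variables. Wu *et al.* [23] obtained envelopes of functions that are submodular on each of two opposite facets of the cube. Neither setting includes $H_k$.

Our proof borrows three further ideas. We view a feasible point of a relaxation as a linear functional, as in [9]. We fix a bit when its discrete derivative has constant sign, as is standard in pseudo-Boolean optimisation [7]. Finally, we use power sums to detect changes that go almost entirely in one direction, as in codes for asymmetric channels [21].

## 3 Two Obstacles

An inequality $a_0+a\cdot b+c\cdot y\ge0$ is valid for $H_k$ if and only if its *slack function*

$$f(b)=a_0+a\cdot b+x(b)\,(c\cdot b)\tag{3}$$

is non-negative on the cube. For $s\ne t$, the coefficient of $b_sb_t$ in $f$ is $2^sc_t+2^tc_s$.

The first obstacle is that no short description exists in the original space.

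**Proposition 1** *For $k\ge7$, the polytope $H_k$ has at least $2^{k-1}-k^2$ facets.*

**Proof.** Partition $\{1,\dots,k-1\}$ into sets $S$ and $S'$, each with at least three elements. The inequality

$$y_0\le\sum_{t\in S}2^tb_t+\Big(1+\sum_{t\in S'}2^t\Big)b_0$$

has slack function $(1-b_0)\sum_{t\in S}2^tb_t+b_0\sum_{t\in S'}2^t(1-b_t)$. So it is valid and defines a proper face. It is tight when $b$ is zero on $S\cup\{0\}$, and when $b$ is one on $S'\cup\{0\}$.

Suppose that a function (3) vanishes on both of these sets. Then $c_t/2^t+c_{t'}/2^{t'}=0$ for all distinct $t,t'$ in the same part. Hence $c_t=0$ for all $t\ge1$. After subtracting a multiple of the above slack function, we are left with an affine function that vanishes on both sets, and this must be zero. So the inequality defines a facet. There are $2^{k-1}-(k^2-k+2)$ choices for $S$, and they give distinct facets. □

The second obstacle is that the RLT needs its last level, which has exponential size.

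**Proposition 2** *For $k\ge3$, the inequality*

$$\sum_sy_s\ \ge\ \sum_s(2^s+1)b_s-1$$

*is valid for $H_k$, but it is not implied by the linearised products of fewer than $k$ bound factors.*

**Proof.** The slack function is $f(b)=(x(b)-1)(\sum_sb_s-1)\ge0$. If the inequality were implied, then, by Farkas' lemma, $f$ would be a non-negative combination of such products (including the empty one). Since $f(0)=1$, some product with positive weight has only factors of the form $1-b_s$. Since $f$ vanishes at every unit vector, that product has all $k$ of them. □

## 4 A Compact Formulation

By Proposition 2, it is not enough to condition on a few bits. We condition instead on the values of a few linear forms with small coefficients.

### 4.1 The formulation

Let

$$K=8k,\qquad\kappa=2\lceil\log_2k\rceil+8,\qquad G=\{2^i,\ 3\cdot2^i:\ i=0,1,2,\dots\}.$$

Note that $\kappa\ge10$, $2^\kappa\ge32K$ and $2^\kappa\ge12kK$. A *probe* is a linear form in $b$ of one of the following three kinds:

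- A *window* is the integer whose binary digits are the $b_s$ with $s$ in a given set of at most $\kappa$ consecutive positions. In particular, each bit is a window.
- A *comb* is defined in the same way from the positions $s>r$ with $L-s\in G$, for given integers $0\le r<L\le k$.
- A *power sum* is a form $\sum_{s>r}s^ib_s$, with $0\le r<k$ and $i\in\{0,1,2,3\}$.

There are $O(k^2)$ probes, and their values are non-negative integers of magnitude $O(k^4)$.

A *cell of order $D$* is a non-empty subset of the cube obtained by prescribing the values of at most $D$ probes. The system $R_D$ has variables $\lambda_Z$ and $\lambda_{Zs}$ for each such cell $Z$ and each position $s$. They represent the functions $1_Z$ and $1_Zb_s$. The constraints are as follows:

1. $\lambda_Z=1$ when $Z$ is the whole cube.
2. The variables satisfy every linear dependence that holds among the functions that they represent.
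3. For each $Z$, the vector $(\lambda_Z,\lambda_{Z0},\dots,\lambda_{Z,k-1})$ lies in the cone generated by $\{(1,b):b\in Z\}$.

**Lemma 1** *For fixed $D$, an extended formulation of the solution set of $R_D$ can be constructed in time polynomial in $k$.*

**Proof.** There are $k^{O(D)}$ cells. For each of them, form the layered digraph that reads the bits in turn and records the partial sums of the defining probes. It has $k^{O(D)}$ nodes, and its source–sink paths correspond to the points of the cell. The cone in the third constraint is therefore a linear image of the cone of non-negative source–sink flows.

The dependences in the second constraint form the kernel of the Gram matrix of the functions. Each non-zero entry of that matrix counts the points in a cell of order $2D+2$, so it can be found by counting paths. □

By the second constraint, a solution of $R_D$ defines a linear functional $E$ on the span of the functions, with $E(1_Z)=\lambda_Z$ and $E(1_Zb_s)=\lambda_{Zs}$. For $D\ge1$, this span contains all quadratic functions. We project the solution to the point with coordinates $E(b_s)$ and $E(b_s\,x(b))$.

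**Theorem 1** *There is an absolute constant $D$ such that, for all $k\ge2$, the projection of $R_D$ is $H_k$. Hence $\operatorname{xc}(H_k)\le k^{O(1)}$, and an extended formulation of $H_k$ can be constructed in time polynomial in $k$.*

Evaluation at any point of the cube gives a solution of $R_D$, so the projection contains $H_k$. For the converse, we fix a function $f\ge0$ of the form (3) for the rest of this section. We must show that $E(f)\ge0$ for every solution $E$.

The plan is to certify $f\ge0$ with a tree, in which bits are branched on or fixed. The paths in the tree may be too long for $R_D$ to follow. However, among the points at which $f$ is small, each branching node can be recognised with a bounded number of probes. The errors made at the other points are then paid for by the size of $f$ there.

### 4.2 Recognising a subcube

A *subcube* $N$ is obtained by fixing some of the bits, and the other positions are *free*. Let $r(N)$ be the highest free position, and let

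$$\Gamma(N)=\sum_{t\text{ free}}|c_t|,\qquad\tau(N)=2^{r(N)}\,\Gamma(N).$$

If no position is free, we set $\tau(N)=0$. The quantity $\tau(N)$ measures the quadratic part of $f$ on $N$.

**Lemma 2** *Let $N$ be a subcube such that $\tau(N)>0$ and $f\le K\tau(N)$ on $N$. Then there is a cell $Z(N)\supseteq N$ of order 20 such that every $b\in Z(N)$ with $f(b)\le K\tau(N)$ agrees with $N$ in all positions above $r(N)$.*

**Proof.** Write $r=r(N)$, $\Gamma=\Gamma(N)$ and $\mu=K\tau(N)$. Call a point $b$ of the cube *good* if $f(b)\le\mu$. Let $v$ be the centre of $N$, so that $v_t=1/2$ for free $t$. With a point $b$ we associate

$$d=b-v,\qquad\xi=\sum_t2^td_t,\qquad\zeta=\sum_tc_td_t.$$

*Step 1: each fixed bit gives a half-plane.* For a fixed position $s$, let $\sigma_s=1-2v_s$ and $\rho_s=2^sc_s$. Then $d_s\in\{0,\sigma_s\}$. Define

$$\delta_s=\sigma_s\big(a_s+c_s\,x(v)+2^s\,c\cdot v\big)+\rho_s+\mu,\qquad\ell_s(\xi,\zeta)=\delta_s+\sigma_s(c_s\xi+2^s\zeta).$$

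Flipping bit $s$ of $b$ changes $f$ by $\ell_s(\xi,\zeta)-\mu$ if $d_s=0$, and by $2\rho_s+\mu-\ell_s(\xi,\zeta)$ otherwise. If $b$ is good, the change is at least $-\mu$. So good points satisfy

$$\ell_s(\xi,\zeta)\ge0\ \text{ if }d_s=0,\qquad\ell_s(\xi,\zeta)\le2(\rho_s+\mu)\ \text{ if }d_s\ne0.\tag{4}$$

All points of $N$ are good. Minimising $\ell_s$ over them gives $2\delta_s\ge\sum_{t\text{ free}}|2^tc_s+2^sc_t|$. Thus $\delta_s\ge0$ for every fixed $s$, and

$$2\delta_s\ge2^s\Gamma-|\rho_s|\qquad(s>r).\tag{5}$$

*Step 2: the choice of probes.* Let $(\xi^*,\zeta^*)$ solve the two-variable linear program

$$\max\big\{\xi:\ \xi\le2^k,\ \ \ell_s(\xi,\zeta)\ge0\ \ (s\text{ fixed})\big\}.$$

Points of $N$ give feasible solutions, so $\xi^*>0$. Put $\gamma=-\zeta^*/\xi^*$ and $L=\lceil\log_2\xi^*\rceil$. By duality, the inequality $\xi\le\xi^*$ is implied by at most two of the constraints. Let $J$ consist of:

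(i) the positions $s$ whose constraints are among these two;

(ii) the positions with $r<s\le r+\kappa$;

(iii) the positions $s>r$ with $L-\kappa<s\le L$ or $L-s\in G$;

(iv) the positions $s>r$ with $\Gamma/16\le\gamma2^s<2^{\kappa-4}\Gamma$.

We require that $b$ agree with $N$ on $J$, and that the four power sums over $s>r$ take the same values as on $N$. This uses at most ten probes, all of which are constant on $N$.

We claim that no good point meeting these requirements has its highest non-zero $d_h$ at a position $h>r$ with $d_h=+1$. The lemma follows from the claim. Indeed, complementing all bits preserves the form (3), so ten more probes exclude $d_h=-1$. Suppose, then, that $b$ is such a point.

*Step 3: the size of $\xi$.* We have

$$\xi=1+\sum_{t<h}(1+d_t)2^t,\tag{6}$$

in which every term is non-negative. By (ii), $h>r+\kappa$ and $\xi>2^{r+\kappa}$. More generally,

$$\xi>2^p\quad\text{for each integer }p<h\text{ such that }p\in J\text{ or }p\le r.\tag{7}$$

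By (i) and (4), we have $\xi\le\xi^*\le2^L$. So (iii) and (7) rule out $h>L$, and (iii) then gives $h\le L-\kappa$.

The set $G$ has an element $g$ with $L-h<g\le\frac32(L-h)$. Applying (7) to $p=L-g$, we get $\xi\xi^*>2^{2L-1-g}\ge4^h\,2^{\kappa/2-1}$. In summary,

$$2^{r+\kappa}<\xi\le\xi^*,\qquad2^h<2^{1-\kappa}\xi^*,\qquad16\cdot4^h\le\xi\xi^*.\tag{8}$$

Let $\varepsilon=\xi/\xi^*$ and $\eta=\zeta+\gamma\xi$. Since $\xi<2^{h+1}$, we have $\varepsilon<1/3$. Also $(\xi,\zeta)=\varepsilon(\xi^*,\zeta^*)+(0,\eta)$. So, for each fixed $s$ with $d_s\ne0$, the second part of (4) reads

$$(1-\varepsilon)\delta_s+\varepsilon\,\ell_s(\xi^*,\zeta^*)+\sigma_s2^s\eta\ \le\ 2(\rho_s+\mu),\tag{9}$$

where

$$\ell_s(\xi^*,\zeta^*)=\delta_s+\sigma_s\xi^*(c_s-\gamma2^s)\ \ge\ 0.\tag{10}$$

*Step 4: a special position.* Let $S^+$ and $S^-$ be the sets of positions $s>r$ with $d_s=+1$ and $d_s=-1$, respectively. They are disjoint, $h\in S^+$, and they have the same power sums of degrees 0 to 3. So they have the same cardinality, and by Newton's identities this cardinality is at least four.

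If $\eta\le0$, let $s$ be any element of $S^-$. If $\eta>0$, let $s$ be the least element of $S^+$. In the latter case, the second largest element of $S^+$ is at least $s+2$, so (6) gives $\xi>8\cdot2^s$. We keep this $s$ for the rest of the proof.

In both cases, all three terms on the left of (9) are non-negative. Hence $\rho_s\ge-\mu$ and $\delta_s\le3(\rho_s+\mu)$. Now (5) gives $2^s\Gamma\le7\rho_s+8\mu$. Since $s>r+\kappa$, we also have $2^s\Gamma\ge64\mu$. It follows that

$$c_s\ge\Gamma/8\qquad\text{and}\qquad\rho_s\ge\mu.$$

So the right-hand side of (9) is at most $4\rho_s$, and $\delta_s\le6\rho_s$.

If $\sigma_s=-1$, then (10) gives $\xi^*(c_s-\gamma2^s)\le6\cdot2^sc_s$, and $\xi^*\ge12\cdot2^s$ by (8). If $\sigma_s=+1$, then (9) and (10) give $\xi(c_s-\gamma2^s)\le4\cdot2^sc_s$, and $\xi>8\cdot2^s$. Either way, $c_s-\gamma2^s\le c_s/2$. Thus $\gamma2^s\ge\Gamma/16$, and in particular $\gamma>0$.

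Since $s\notin J$, condition (iv) forces $\gamma2^s\ge2^{\kappa-4}\Gamma$. We may therefore apply (7) to the largest integer $p$ with $\gamma2^p<2^{\kappa-4}\Gamma$. This yields

$$\gamma\xi\ge2^{\kappa-5}\Gamma\ge32\,\Gamma.\tag{11}$$

*Step 5: the sign of $\zeta$.* Let $w_t=d_t(\gamma2^t-c_t)$, so that $\sum_tw_t=\gamma\xi-\zeta$. For a fixed position $t$ with $d_t\ne0$, inequalities (10) and (9) give

$$\xi^*w_t\le\delta_t\le3\rho_t+3\mu+2^{t+1}|\eta|.$$

Here $\rho_t\le\gamma4^t+2^t|w_t|$, and $3\cdot2^t\le\xi^*/2$ by (8). Therefore

$$\xi^*w_t\le6\gamma4^t+6\mu+2^{t+2}|\eta|.$$

(This is trivial when $w_t\le0$.) The free positions contribute at most $\gamma2^r+\Gamma/2$ to $\sum_tw_t$. Summing over $t\le h$, we obtain

$$\gamma\xi-\zeta\ \le\ \frac{8\gamma4^h}{\xi^*}+\frac{6k\mu}{\xi^*}+\frac{2^{h+3}|\eta|}{\xi^*}+\gamma2^r+\frac\Gamma2.$$

By (8), the first four terms on the right are at most $\gamma\xi/2$, $\Gamma/2$, $|\eta|/64$ and $\gamma\xi/1024$, respectively. Together with (11), this gives

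$$\gamma\xi-\zeta\le\tfrac34\gamma\xi+\tfrac1{64}|\eta|.$$

If $\zeta\le0$, then both $\gamma\xi$ and $|\eta|$ are at most the positive number $\gamma\xi-\zeta$, which is impossible. So $\zeta>0$.

It follows that $\eta>0$. By the choice of $s$, we then have $\sigma_s=+1$ and $\xi>8\cdot2^s$. Hence $\ell_s(\xi,\zeta)\ge c_s\xi>8\rho_s$. But (4) gives $\ell_s(\xi,\zeta)\le4\rho_s$, and $\rho_s>0$. This contradiction proves the claim. □

### 4.3 A tree of subcubes

Let $M$ be $k$ times the number of cells of order 20. Since $M\le k^{O(1)}$, there is an absolute integer constant $q$ such that $m=q\kappa$ satisfies

$$2^m\ge(K+5)K^2M.\tag{12}$$

For a subcube $N$, let $f_N(b)$ be the value of $f$ after the bits of $b$ in the fixed positions have been overwritten by those of $N$. For a fixed position $s$, let $\chi_{Ns}$ indicate that $b$ disagrees with $N$ at $s$. Thus $\chi_{Ns}$ is either $b_s$ or $1-b_s$.

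Let $\partial_sf(b)$ be the value of $f$ with $b_s=1$ minus its value with $b_s=0$. This is an affine function of $b$. Define

$$\omega(N)=\max\Big\{\tau(N),\ \tfrac14\max_{s\text{ free},\ b\in N}|\partial_sf(b)|\Big\},$$

with $\omega(N)=0$ if no position is free. Neither $\tau$ nor $\omega$ increases when more bits are fixed.

We build a tree of subcubes, with the whole cube as its root. There are three kinds of node.

- If $\min_Nf\ge8\omega(N)$, then $N$ is a *leaf*.
- Otherwise, if $\omega(N)>\tau(N)$, then $N$ is a *fixing node*. Choose a free $s$ and a point of $N$ at which $|\partial_sf|=4\omega(N)$. The only child $N'$ is obtained by fixing $b_s$ to 0 if $\partial_sf$ is positive there, and to 1 otherwise. We write $\chi_N$ for $\chi_{N's}$.
- In the remaining case, $\omega(N)=\tau(N)>0$ and $N$ is a *branching node*. Its children are obtained by fixing all free positions above $r(N)-m$, in all possible ways.

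If $N$ is a proper descendant of a branching node $B$, then $\tau(N)\le2^{-m}\tau(B)$. Also, the positions fixed by branching on the path to $N$ all lie above the free positions of $N$.

**Lemma 3** *The tree has the following properties.*

(a) *If $N$ is a leaf, then $\max_Nf\le k\min_Nf$. Otherwise, $\max_Nf\le K\omega(N)$.*

(b) *If $N$ is a fixing node, then $f_N-f_{N'}$ is the product of $\chi_N$ and an affine function that is at least $\omega(N)$ on the whole cube.*

(c) *If $f(b)<\omega(N)$, and $b$ agrees with the node $N$ in all positions fixed by branching on the path to $N$, then $b\in N$.*

(d) *There are at most $M$ branching nodes.*

**Proof.** Part (a) follows from $\max_Nf-\min_Nf\le4k\omega(N)$.

For (b), the variation of $\partial_sf$ over $N$ is at most $\sum_{t\text{ free}}|2^sc_t+2^tc_s|\le3\tau(N)$. So $\partial_sf$ has constant sign on $N$, and absolute value at least $\omega(N)$. The required affine function is $\pm\partial_sf$, evaluated after overwriting the fixed bits.

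For (c), follow the value $f_A(b)$ as $A$ runs from the root to $N$. It starts at $f(b)$, ends at a non-negative number, and does not change at branching nodes. By (b), it falls by at least $\chi_A(b)\,\omega(N)$ at each fixing node $A$ above $N$. So each such $\chi_A(b)$ is zero.

For (d), note that Lemma 2 applies to every branching node $N$, by (a). It suffices to show that the pairs $(r(N),Z(N))$ are distinct. Suppose that two branching nodes $N_1\ne N_2$ have the same pair $(r,Z)$, and that $\tau(N_2)\le\tau(N_1)$. Neither is an ancestor of the other, since they have the same $r$. So they differ in a position fixed by branching, which lies above $r$. But each $b\in N_2$ lies in $Z$ and has $f(b)\le K\tau(N_1)$. This contradicts Lemma 2 for $N_1$. □

Next, we define short substitutes for the condition that $b$ follows the path to a node $N$. Let $B$ be the last branching node strictly above $N$. Let $\beta_N$ indicate that $b$ agrees with $N$ in the positions fixed by branching at $B$. Define the 0-1 functions

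$$\pi_N=1_{Z(B)}\,\beta_N,\qquad\theta_N=\pi_B\,\beta_N.$$

If there is no such $B$, set $\pi_N=\theta_N=1$.

A fixing node has the same $\theta$ as its child. For a branching node $N$, the functions $\theta_U$ of its children sum to $\pi_N$. We therefore write

$$\Delta_N=\theta_N-\pi_N,\qquad\text{so that}\qquad\theta_N=\Delta_N+\sum_{U\text{ child of }N}\theta_U.\tag{13}$$

The error $\Delta_N$ occurs only where $f$ is far larger than $\tau(N)$.

**Lemma 4** *If $N$ is a branching node and $f(b)<2^m\tau(N)$, then $\Delta_N(b)=0$.*

**Proof.** Let $B$ be any branching node, and consider only the points with $f(b)<\tau(B)$. On these points, Lemmas 2 and 3(c) give $1_{Z(B)}=1_B$.

On the same points, we also have $\pi_B=1_B$. If there is no branching node above $B$, this is Lemma 3(c). Otherwise, let $B'$ be the last one. Since $\tau(B')\ge\tau(B)$, we have $\pi_B=1_{B'}\beta_B$, which equals $1_B$ by Lemma 3(c).

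If there is no branching node above $N$, then $\Delta_N=0$. Otherwise, let $B$ be the last one. Then $\Delta_N=(\pi_B-1_{Z(B)})\beta_N$ and $2^m\tau(N)\le\tau(B)$, and the result follows. □

### 4.4 Proof of exactness

Set $D=82+6q$, and let $E$ be a solution of $R_D$. Suppose that $\psi\ge0$ is a function determined by the values of at most $D$ probes, and that $\ell$ is affine. Splitting $\psi$ into cells and using the third constraint of $R_D$, we see that

$$\psi\ell\ge0\text{ on the cube}\quad\Longrightarrow\quad E(\psi\ell)\ge0.\tag{14}$$

If $\psi$ is determined by at most $D-2$ probes, then every subcube $N$ satisfies

$$\big(\min_Nf-4\tau(N)\big)E(\psi)\ \le\ E(\psi f_N)\ \le\ \big(\max_Nf+4\tau(N)\big)E(\psi).\tag{15}$$

To see this, write $f_N$ as an affine function plus $\sum2^sc_tb_sb_t$, where the sum is over distinct free $s$ and $t$. The absolute values of these coefficients add up to at most $2\tau(N)$. So the affine part lies between $\min_Nf-2\tau(N)$ and $\max_Nf+2\tau(N)$, and (14) applies to it. For the other terms, (14) gives $0\le E(\psi b_sb_t)\le E(\psi)$.

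The functions $\beta_N$, $\pi_N$, $\theta_N$ and $\Delta_N$ are determined by at most $q$, $20+q$, $20+2q$ and $40+3q$ probes, respectively. Each $\psi$ used below depends on at most two of these functions, or on one of them and a single bit. So (14) and (15) apply throughout.

Define the non-negative quantities

$$T=\sum_{N\text{ fixing}}\omega(N)\,E(\theta_N\chi_N)+\frac12\sum_{N\text{ leaf}}\big(\min_Nf\big)E(\theta_N),\qquad\Phi=\sum_{N\text{ branching}}\tau(N)\,E(|\Delta_N|).$$

One can think of $T$ as the slack collected along the tree, and of $\Phi$ as the total error.

**Lemma 5** $E(f)\ge T-(K+4)\Phi$.

**Proof.** If $U$ is a child of a branching node $N$, then $\theta_Uf_N=\theta_Uf_U$. Expanding from the root with (13), we get the identity

$$f=\sum_{N\text{ fixing}}\theta_N(f_N-f_{N'})+\sum_{N\text{ leaf}}\theta_Nf_N+\sum_{N\text{ branching}}\Delta_Nf_N.$$

Apply $E$. The first sum gives at least the first part of $T$, by Lemma 3(b) and (14). The second gives at least the second part, by (15) and the definition of a leaf. In the third, apply (15) to the positive and negative parts of $\Delta_N$. Since $0\le f\le K\tau(N)$ on $N$, we obtain $E(\Delta_Nf_N)\ge-(K+4)\tau(N)E(|\Delta_N|)$. □

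The next lemma plays the role of Markov's inequality.

**Lemma 6** *Every branching node $B$ satisfies $2^m\tau(B)\,E(|\Delta_B|)\le K^2(T+\Phi)$.*

**Proof.** Let $\phi=|\Delta_B|$ and $\alpha=2^m\tau(B)$. By Lemma 4, the 0-1 function $\phi$ vanishes wherever $f<\alpha$.

Call a node *inner* if it is not a leaf and has $\omega\ge\alpha/K$. The ancestors of an inner node are inner. Let $\mathcal C$ consist of the first non-inner node on each path from the root. Let $e$ be the sum of $E(|\Delta_N|)$ over the inner branching nodes, so that $e\le K\Phi/\alpha$.

If $A$ is inner or belongs to $\mathcal C$, then (13) gives

$$\theta_A=\sum_{U\in\mathcal C,\ U\subseteq A}\theta_U\ +\sum_{N\subseteq A\text{ inner branching}}\Delta_N.\tag{16}$$

Take $A$ to be the root, multiply by $\phi$, and apply $E$. This yields

$$E(\phi)\le e+\sum_{U\in\mathcal C}E(\theta_U\phi).$$

Suppose first that $U\in\mathcal C$ has $\max_Uf\ge\alpha$. By Lemma 3(a), $U$ is a leaf and $\min_Uf\ge\alpha/k$. So $E(\theta_U\phi)\le E(\theta_U)$, which is at most $K/\alpha$ times the contribution of $U$ to $T$.

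For any other $U\in\mathcal C$, the function $\phi$ vanishes on $U$. Let $\ell=\sum_s\chi_{Us}$, the sum being over the positions fixed in $U$. Then $\ell\ge1$ wherever $\phi=1$. Applying (14) to $\theta_U\phi\,(\ell-1)$ and to $\theta_U(1-\phi)\,\ell$, we get

$$E(\theta_U\phi)\le\sum_{s\text{ fixed in }U}E(\theta_U\chi_{Us}).$$

Now consider one position $s$. Group the nodes $U\in\mathcal C$ in which $s$ is fixed according to the first node $A$ on their path in which it is fixed. These nodes $A$ are pairwise disjoint. Multiplying (16) by $\chi_{As}$ and summing over $A$, we find that

$$\sum_{U\in\mathcal C:\ s\text{ fixed in }U}E(\theta_U\chi_{Us})\ \le\ e+\sum_AE(\theta_A\chi_{As}).$$

If the parent of $A$ is a branching node, then $\theta_A\chi_{As}=0$. Otherwise, the parent is an inner fixing node $N$, and $\theta_A\chi_{As}=\theta_N\chi_N$. In that case, the term is at most $K/\alpha$ times the contribution of $N$ to $T$. Each fixing node arises for only one $s$.

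Altogether, $E(\phi)\le(k+1)e+KT/\alpha\le K^2(T+\Phi)/\alpha$. □

**Proof of Theorem 1.** Sum Lemma 6 over the branching nodes. By Lemma 3(d) and (12),

$$\Phi\le2^{-m}MK^2(T+\Phi)\le\frac{T+\Phi}{K+5}.$$

Thus $(K+4)\Phi\le T$, and Lemma 5 gives $E(f)\ge0$. So the projection of $R_D$ satisfies every inequality that is valid for $H_k$. The remaining assertions follow from Lemma 1. □

We stress that the tree depends on $f$, but the system $R_D$ depends only on $k$. In particular, optimisation and separation over $H_k$ reduce to linear programs of polynomial size.

## 5 Hulls with Several Variables

We now determine how many integer variables can be allowed when $n$ is fixed.

### 5.1 One integer variable

Theorem 1 extends to arbitrary bounds and to constraints that link the integer variable with continuous ones.

**Theorem 2** *Suppose that $|I|=1$, that the integer variable has at most $k$ bits, and that $P$ has $\nu$ vertices and edges in total. Then*

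$$\operatorname{xc}\big(C_H^-(P,I)\big)\le\nu\,k^{O(1)}.$$

*If $n$ is fixed and $P$ is given by linear inequalities, an extended formulation can be constructed in polynomial time.*

**Proof.** Let $I=\{1\}$. For each integer value of $x_1$, all coordinates of $C_H^-(P,I)$ are affine in $x$. So it suffices to lift the vertices of the corresponding slices of $P$. Each of these is a vertex of $P$, or lies on an edge of $P$ along which $x_1$ is not constant.

On such an edge, we can write $x_j=\alpha_j+\alpha'_jx_1$ for every $j$. Hence $b_sx_j=\alpha_jb_s+\alpha'_jy_s$, where $y_s=b_sx_1$. The integer values of $x_1$ on the edge form an interval. This interval is a union of at most $2k$ blocks, each obtained by fixing some leading bits, and each block corresponds to a face of $H_k$.

So $C_H^-(P,I)$ is the convex hull of at most $2k\nu$ affine images of faces of $H_k$. Now apply Theorem 1 and (1). For fixed $n$, the vertices and edges can be listed in polynomial time. □

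### 5.2 Two integer variables

With a second integer variable, multiplication by a constant can compute all products of pairs of bits. The proof uses the familiar device of encoding a convolution as an integer product.

**Theorem 3** *Let $n=|I|=2$ and $P=[0,2^k-1]^2$. If $p$ is an odd prime with $8p^2\le k$, then a face of $C_H(P,I)$ projects onto $\mathrm{BQP}_p$. Hence $\operatorname{xc}(C_H(P,I))\ge2^{\Omega(\sqrt k)}$, and linear optimisation over these polytopes is $\mathcal{NP}$-hard.*

**Proof.** For $i=0,\dots,p-1$, let $g_i=2pi+(i^2\bmod p)$, so that $g_i<2p^2$. Erdős & Turán [11] showed that the sums $g_i+g_j$ with $i\le j$ are distinct. Put $\alpha=\sum_j4^{g_j}$.

The non-negative function $(x_2-\alpha x_1)^2$ is linear in the coordinates of $C_H(P,I)$. We therefore obtain a face by setting it to zero, along with all bits of $x_1$ outside the positions $2g_i$. The vertices of this face are given by

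$$x_1=\sum_iz_i4^{g_i},\qquad x_2=\sum_iz_i4^{2g_i}+\sum_{i<j}(z_i+z_j)4^{g_i+g_j},$$

where $z\in\{0,1\}^p$. Every such $z$ occurs, since $x_2<4^{4p^2}\le2^k$.

The expression for $x_2$ is its expansion in base 4. So bit $2(g_i+g_j)+1$ of $x_2$ equals $z_iz_j$, while bit $2g_i$ of $x_1$ equals $z_i$. Projecting onto these bits gives $\mathrm{BQP}_p$. The last assertions follow from Bertrand's postulate, the bound (2), and the hardness of 0-1 quadratic programming. □

Any further variables can be fixed at zero. So, for fixed $n$ and non-empty $I$, the polytopes $C_H^-(P,I)$ have extended formulations of size polynomial in the encoding length of $P$ if and only if $|I|=1$.

## 6 Conclusion

For a single integer variable, the Harjunkoski hull lies between a polygon and the Boolean quadric polytope. Like the latter, it has exponentially many facets and needs the whole RLT hierarchy. Like the former, it has an extended formulation of size polynomial in the number of bits. This property is lost as soon as there are two integer variables.

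The exponent in Theorem 1 is very large, and we have made no attempt to reduce it. The formulation is not suitable for computation as it stands, and the true growth rate of $\operatorname{xc}(H_k)$ remains open. A practical first step would be to test disjunctions on the number of ones among the leading bits, since conditioning on the total number of ones already yields the inequality in Proposition 2.

A second open question concerns the products of continuous variables that Theorem 2 omits. When they are kept, $C_H(P,I)$ is in general not polyhedral. We do not know whether it has a compact semidefinite formulation, even for one integer and one continuous variable.
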